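# Learning When to Discontinue Treatment in an Unknown Patient Population: A Cube-Root Law When Daily Health Separates Response Types

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules for withdrawing a drug in a chronic disease are usually optimized for a known distribution of patient response types. We determine what it costs to learn the best rule while treating $n$ patients. One drug is compared with a known standard of care, and response is observed through daily health (a Brownian signal) and through events such as relapses and progression. Patient parameters lie in a known bounded set, and their distribution is unknown and nonparametric.

Suppose that mean daily health separates the patients who benefit from those who do not, by a fixed margin. Up to logarithmic factors, the minimax cumulative regret against the Bayes-optimal discontinuation rule is then $n^{1/3}$. Without separation it can be $n^{1/2}$.

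Under the same assumption, we determine the trade-off between current and future patients. With a regret budget $B$ between $n^{1/3}$ and $n$, the smallest worst-case loss per future patient is $(nB)^{-1/2}$, again up to logarithmic factors. A fixed-size trial of uninterrupted treatment cannot do better than order $1/B$. The results concern statistical rates, and we make no claim of computational efficiency.

## 1 Introduction

Many drugs for chronic diseases are expensive, burdensome, and useful to only some of the patients who take them. When no test identifies these patients, the physician starts treatment, watches the response, and at some point may give up. Negoescu, Bimpikis, Brandeau & Iancu (2018) model this decision as a continuous-time bandit with two sources of evidence: day-to-day health and infrequent major events. In their model there are two response types, and both the parameters and the prevalence of each type are known.

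For a new drug this knowledge is missing. The health system must learn who its patients are while each physician is learning about an individual. The two tasks conflict, because withdrawing the drug also ends the record that could have shown the withdrawal to be a mistake.

Multiple sclerosis (MS) illustrates the difficulty. In the United Kingdom, interferon-β was funded through a scheme that monitored treated patients in order to establish whether it was cost-effective (Boggild et al. 2009). In the MS study of Negoescu et al., whether the drug is worth starting depends on the willingness to pay. The difference in daily quality of life between responders and non-responders had to be assumed there, for lack of data.

Several questions follow. How much health is lost because the population is unknown? Should the burden of learning fall on a few trial participants, or be spread over everyone? Does daily monitoring help with learning about the population?

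We answer these questions for one drug and a known standard of care, with an arbitrary distribution over a bounded set of types. Our main assumption is that mean daily health separates responders from non-responders by a margin $\kappa$ (Definition 1). Each group may be heterogeneous in every parameter. Suppressing logarithmic factors, our contributions are as follows.

- **A cube-root law.** For fixed $\kappa$, the minimax regret over $n$ patients is $n^{1/3}$ (Theorem 1). The upper bound requires no knowledge of the population or of $\kappa$, and it survives if a fraction $n^{-1/3}$ of patients violates separation. The lower bound holds for every separated pair of responder and non-responder distributions, even when only their proportions are unknown.

- **The trade-off between current and future patients.** For fixed $\kappa$, a regret budget $B\in[n^{1/3},n]$ buys a rule that loses $(nB)^{-1/2}$ per future patient, and no design does better in the worst case (Theorem 2). A fixed-size trial of uninterrupted treatment achieves at best $1/B$. Such a trial followed by a fixed rule has worst-case regret of order at least $\sqrt n$.

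- **The role of daily monitoring.** In the one-stage model with a harmful stopping event and an interior break-even type, the minimax regret for small $\kappa$ is $\min\{\sqrt n,(n/\kappa^2)^{1/3}\}$ (Theorem 3). The gain over $\sqrt n$ disappears when $\kappa$ falls to $n^{-1/4}$, even though events remain informative.

### 1.1 Relevant Literature

Our model belongs to the literature on continuous-time bandits with a known prior (Bolton & Harris 1999, Cohen & Solan 2013, Keller & Rady 2015). The closest paper is Negoescu et al. (2018), who identify known type parameters as a central assumption and list additional types as a direction for research.

Learning treatment rules from data is the subject of the literature on dynamic treatment regimes (Murphy 2003). Nie et al. (2021) obtain losses of order $n^{-1/2}$ within restricted classes of when-to-treat policies. Faster rates usually rest on an assumed margin condition, which limits how often the decision is nearly tied (Tsybakov 2004). Goldenshluger & Zeevi (2009) use such a condition for one-armed bandits with covariates. Christensen et al. (2023) use one to obtain minimax rates for stopping a scalar diffusion. We derive the margin inequality from separation of the latent types. It holds for all stopping rules, even when the decision to start treatment is exactly tied.

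For repeated stopping problems with unknown distributions, known regret rates include $\sqrt n$ for prophet and Pandora's box problems (Gatmiry et al. 2024) and $\log n$ for a search problem with unknown arrival intensity (Ankirchner & Thiel 2026). Trade-offs between cumulative regret and final accuracy in ordinary bandits are studied by Bubeck et al. (2011) and Simchi-Levi & Wang (2023).

Our benchmark is that of empirical Bayes (Robbins 1956). Adusumilli et al. (2026) develop nonparametric empirical Bayes estimation of effects from adaptive experiments. Kveton et al. (2021) and Basu et al. (2021) learn parametric priors for Thompson sampling across tasks. We compete with the exact Bayes-optimal rule under a nonparametric prior. To our knowledge, neither the $n^{1/3}$ rate nor the $(nB)^{-1/2}$ frontier has been established for such a problem.

Several ideas are borrowed. Lemma 2 is a quantitative form of the usual argument for smooth pasting (Dixit & Pindyck 1994). The observation that experiments near a decision threshold are cheap underlies tie-breaker designs (Owen & Varian 2020). Polynomial approximation of mixture likelihoods follows Ghosal & van der Vaart (2001), and the grid estimate in Lemma 4 is of the type due to Ehlich & Zeller (1964). Our algorithm uses phased elimination (Lattimore & Szepesvári 2020) with barycentric spanners (Awerbuch & Kleinberg 2008).

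## 2 Model Formulation

We describe a single patient, then the population, and then the clinical meaning of the assumptions.

### 2.1 Model Framework

The disease moves through a finite set $\mathcal Z$ of observed stages, starting from a fixed stage. We write $Z_t$ for the current stage. There is a finite set $\mathcal E$ of event classes. An event of class $e$ can occur only in stage $o(e)$. It either moves the patient to a specified stage, possibly $o(e)$ itself, or ends the process. Every stage has at least one class that ends the process, and $T$ denotes the ending time.

A patient's type is $\theta=((\mu_z)_{z\in\mathcal Z},(\lambda_e)_{e\in\mathcal E})$. It lies in a known product $\Theta$ of compact intervals, with all rates positive. An interval may be a single point. On treatment, class $e$ occurs at rate $\lambda_e$ while the patient is in stage $o(e)$, and $N^e_t$ counts its occurrences. The cumulative daily reward follows

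$$dX_t=\mu_{Z_t}\,dt+dW_t,\qquad X_0=0,$$

where $W$ is a standard Brownian motion independent of the events. The patient's *record* is the path of $X$ and of the counts up to $T$. Its law is $P_\theta$ and its natural filtration is $(\mathcal F_t)$.

Discontinuation is permanent, and in stage $z$ it has a known value $A(z)$. Let $w_e$ be the lump-sum reward of event $e$ plus the change it causes in $A$, with $A=0$ once the process ends. The gain from treating until $t$, relative to never treating, and its drift in stage $z$ are

$$Y_t=X_t+\sum_e w_eN^e_t,\qquad g_z(\theta)=\mu_z+\sum_{e:\,o(e)=z}\lambda_ew_e .$$

A *rule* is any stopping time $\tau\le T$. Its expected gain for type $\theta$ is

$$F_\theta(\tau)=E_\theta Y_\tau=E_\theta\int_0^\tau g_{Z_t}(\theta)\,dt .$$

For a distribution $G$ on $\Theta$, define

$$J_G(\tau)=\int F_\theta(\tau)\,G(d\theta),\qquad v(G)=\sup_\tau J_G(\tau),\qquad R_G(\tau)=v(G)-J_G(\tau).$$

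We write $E_G$ for expectation when $\theta$ is drawn from $G$.

A decision maker (DM) treats $n\ge3$ independent patients drawn from an unknown $G$. A *design* chooses the rule $\tau_i$ for patient $i$, possibly at random, from the earlier records. Each of these is observed only up to its own discontinuation time. At the end, the design recommends a rule $\hat\tau$ for future patients. We measure

$$\mathrm{Reg}_n(G)=E\sum_{i=1}^nR_G(\tau_i),\qquad \mathrm{Loss}_n(G)=E\,R_G(\hat\tau).$$

**Definition 1.** Let $\kappa\in(0,1]$. For each stage, fix a cutoff $\mu^0_z$ in the range of $\mu_z$ and a sign $\iota_z\in\{-1,1\}$. A type is *$\kappa$-separated* if

$$\iota_z(\mu_z-\mu_z^0)\,g_{z'}(\theta)\ge\kappa\qquad\text{for all }z,z'\in\mathcal Z. \tag{1}$$

The class $\mathcal G(\kappa,\varphi)$ consists of all $G$ for which, under some choice of cutoffs and signs, the types violating (1) have mass at most $\varphi$.

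For a separated type, all the $g_z(\theta)$ have the same sign. We call the type a *responder* if this sign is positive, and a *non-responder* otherwise. A *separated pair* consists of a distribution $G_+$ on responders and a distribution $G_-$ on non-responders, with common cutoffs, signs and $\kappa$. We write $G_p=pG_++(1-p)G_-$.

Positive constants $c,C$ depend only on the stages, the events, $(w_e)$ and $\Theta$. The symbol $L$ denotes a factor of the form $C(\log n)^C$. A subscript $\kappa$ allows the multiplicative constant to depend on $\kappa$ as well. All of these may change from line to line.

### 2.2 Application in the Context of Chronic Diseases

**The base model.** The main model of Negoescu et al., at full dose and with volatility normalized to one, has one stage and three event classes:

- Relapses occur at rate $\lambda$ and cost $D$.
- A stopping event occurs at rate $\eta$ and pays $V$.
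- Discounting is represented by the end of follow-up, which occurs at a known rate $r$ and pays nothing.

If $A_0$ is the value of standard care, then

$$g(\theta)=\mu-\lambda D+\eta(V-A_0)-rA_0 .$$

**Progression and severity.** Stages can represent disability levels, and separate event classes can represent mild and severe relapses.

**Separation.** With two types in the base model, Assumption 1 of Negoescu et al. requires different daily means and gains $g$ of opposite sign. This implies (1) for some $\kappa>0$. Definition 1 extends that assumption to heterogeneous groups. The DM does not need to know the cutoffs, the signs or $\kappa$.

**The benchmark.** The value $v(G)$ allows every discontinuation rule. For a general $G$ the posterior is a distribution on $\Theta$, and we do not need a formula for the optimal rule.

## 3 Analysis

All proofs are in the Appendix. We first need a measure of how much treatment a rule prescribes that does not depend on the type.

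Let $Q$ be the law of a record with zero drifts and unit rates, and let $T_1$ be the time of the first event. For a rule $\tau$ started in any stage, define its *size* by

$$s(\tau)=E_Q[\tau\wedge\zeta]\in[0,1],\qquad \zeta=1\wedge T_1\wedge\inf\{t:|X_t|=1\}.$$

We also define the *repetitions* of $\tau$. Let $\tau^{(1)}=\tau$. The rule $\tau^{(k+1)}$ first runs $\tau$. If $\tau<T_1$, it then runs $\tau^{(k)}$ on the remaining record, and otherwise it stops.

**Lemma 1.** *For every type $\theta$ and rule $\tau$:*

*(i) $c\,s(\tau)\le E_\theta[\tau\wedge T_1]\le E_\theta\tau\le C s(\tau)$, and $|F_\theta(\tau)|+E_\theta Y_\tau^2\le CE_\theta\tau$.*

*(ii) With $q=P_\theta(\tau<T_1)$, we have $c\,s(\tau)\le1-q\le Cs(\tau)$ and $E_\theta\tau^{(k)}\le kE_\theta\tau$. Moreover,*

$$F_\theta(\tau^{(k)})=F_\theta(\tau)\sum_{j=0}^{k-1}q^j,\qquad |F_\theta(\tau^{(k)})-kF_\theta(\tau)|\le Ck(k-1)s(\tau)^2. \tag{2}$$

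Now take two rules $\tau,\tau'$ and let $\rho=\tau\wedge\tau'$. Given the record up to $\rho$, the additional treatment $(\tau\vee\tau')-\rho$ is a rule $\sigma$ for the remaining record. We call the $\mathcal F_\rho$-measurable variable $S=s(\sigma)$ the *disagreement* of the two rules, with $S=0$ when $\rho=T$. The next result says that good rules cannot disagree much.

**Lemma 2.** *Let $\varepsilon=R_G(\tau)+R_G(\tau')$. Then $R_G(\tau\wedge\tau')+R_G(\tau\vee\tau')=\varepsilon$ for every $G$. If $G\in\mathcal G(\kappa,\varphi)$, then*

$$E_GS\le C(\sqrt\varepsilon+\varphi)/\kappa .$$

*If $G\in\mathcal G(\kappa,0)$, then also $E_GS^2\le C\varepsilon/\kappa^2$.*

The proof lets the patient's daily health settle the disagreement. Observing for an extra time $\ell^2$ costs order $\ell^2$, and it shifts the probability of choosing the better rule by order $\ell$. If two nearly optimal rules disagreed substantially, this tie-break would beat the optimum.

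Although the set of rules is very large, their expected gains nearly lie in a space of small dimension.

**Lemma 3.** *There is a linear space of bounded Borel functions on $\Theta$, of dimension $K\le L$, that contains for each rule $\tau$ a function $f_\tau$ with $\sup_\theta|F_\theta(\tau)-f_\tau(\theta)|\le1/n$.*

Two rules can be compared on a single patient by treating until both have stopped. The comparison becomes more precise if the part on which they disagree is repeated up to $a$ times.

**Lemma 4.** *For all rules $\tau,\tau'$ and every integer $a\ge1$, there are a rule $\pi$ and a statistic $\Delta$ of the record up to $\pi$, with $|\Delta|\le C\log^3n$, such that for every $G$:*

*(i) $|E_G\Delta-(J_G(\tau)-J_G(\tau'))|\le C/n$;*

*(ii) $E_G\Delta^2\le C\log^4 n\;E_G[S/a+S^2]$;*

*(iii) $R_G(\pi)\le a\,(R_G(\tau)+R_G(\tau'))+Ca(a-1)E_GS^2$.*

These lemmas suggest the following design, in which $C_0$ is a sufficiently large constant depending only on the model.

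**Algorithm 1** (inputs $n$ and $a$). Choose a finite set $\mathcal T_1$ of rules such that every $f_\tau$ is within $1/n$, in supremum norm, of $f_{\tau'}$ for some $\tau'\in\mathcal T_1$. In phase $j=1,2,\dots$:

1. Choose $K$ pairs $(\tau_i,\tau_i')$ from $\mathcal T_j$ such that, for all $\tau,\tau'\in\mathcal T_j$,
$$f_\tau-f_{\tau'}=\sum_{i=1}^K y_i(\tau,\tau')\,(f_{\tau_i}-f_{\tau_i'}),\qquad |y_i(\tau,\tau')|\le1 .$$
2. For each pair, treat $2^j$ new patients with the rule $\pi$ of Lemma 4. Let $\bar\Delta_i$ and $\hat V_i$ be the sample mean and sample variance of $\Delta$.
3. Set
$$\omega_j=C_0\sum_{i=1}^K\Big(\sqrt{2^{-j}\hat V_i\log n}+2^{-j}\log^4n\Big).$$
4. Form $\mathcal T_{j+1}$ by deleting every $\tau'$ for which $\sum_iy_i(\tau,\tau')\bar\Delta_i>\omega_j$ for some $\tau\in\mathcal T_j$. If this would delete every rule, delete none.

When the patients run out, recommend any surviving rule.

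The set $\mathcal T_1$ exists because the $f_\tau$ form a bounded subset of a finite-dimensional space. For Step 1, choose among the differences a basis of their span with largest absolute determinant. Cramer's rule then bounds the coefficients by one. Pairs $(\tau,\tau)$ with coefficient zero fill any remaining places.

**Theorem 1.**

*(i) Algorithm 1 with $a=1$ satisfies, simultaneously for all $\kappa\in(0,1]$, $\varphi\in[0,1]$ and $G\in\mathcal G(\kappa,\varphi)$,*

$$\mathrm{Reg}_n(G)\le L\min\Big\{\sqrt n,\ (n/\kappa^2)^{1/3}+\sqrt{n\varphi/\kappa}\Big\}.$$

*(ii) For every separated pair and every design, $\ \sup_p\mathrm{Reg}_n(G_p)\ge c_\kappa n^{1/3}$.*

Since $\mathcal G(\kappa,1)$ contains every distribution, the $\sqrt n$ bound needs no separation. Under separation, learning the whole distribution costs only logarithmic factors more than learning the proportion of responders.

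To state the second result, call a design a *fixed-size trial* if it treats a predetermined number of patients until $T$, computes one rule from their records, and both applies that rule to the remaining patients and recommends it.

**Theorem 2.**

*(i) For $n^{1/3}\le B\le n$, Algorithm 1 with $a=\lceil B^{3/4}n^{-1/4}\rceil$ satisfies, for every $G\in\mathcal G(\kappa,0)$,*

$$\mathrm{Reg}_n(G)\le L_\kappa B,\qquad \mathrm{Loss}_n(G)\le L_\kappa(nB)^{-1/2}.$$

*(ii) Fix a separated pair and $B\ge1$. Every design with $\sup_p\mathrm{Reg}_n(G_p)\le B$ has*

$$\sup_p\mathrm{Loss}_n(G_p)\ge c_\kappa(nB)^{-1/2}.$$

*(iii) If the design in (ii) is a fixed-size trial, then $\sup_p\mathrm{Loss}_n(G_p)\ge c_\kappa/B$, and necessarily $B\ge c_\kappa\sqrt n$.*

An informal calculation explains the exponents. Suppose the drug is on the borderline of being worth starting. A well-chosen rule of size $s$ then costs about $s^2$ and yields information about $s$. Giving it to all $n$ patients costs $B=ns^2$ and estimates the proportion of responders with squared error $1/(ns)=(nB)^{-1/2}$. The loss of the recommended rule is proportional to this squared error. Equating that loss to the cost per patient gives $s=n^{-1/3}$.

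The cost of information is therefore convex in the amount taken from each patient. This is why many short extensions of treatment outperform a few long ones.

## 4 Case Study: Two Response Types

We return to the base model and ask how strong the daily signal must be.

**Assumption 1.** *The stopping event is harmful, that is, $V<A_0$. There is a type $(\mu^\circ,\lambda^\circ,\eta^\circ)$ with $g=0$ such that $\mu^\circ$ and $\eta^\circ$ are interior to their intervals.*

For a small fixed $\gamma>0$, consider the two types

$$\theta_\pm=(\mu^\circ\pm\xi/2,\ \lambda^\circ,\ \eta^\circ\mp\gamma),\qquad \xi=\frac{2\kappa}{\gamma(A_0-V)} . \tag{3}$$

Their gains are $\pm\bar g$, where $\bar g=\xi/2+\gamma(A_0-V)$. They are therefore $\kappa$-separated with cutoff $\mu^\circ$. As $\kappa\to0$, the stakes and the difference in event rates stay bounded away from zero. Only the daily signal fades.

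**Theorem 3.** *In the base model under Assumption 1, there is $\kappa_0>0$ such that, for all $\kappa\in(0,\kappa_0]$ and $n\ge3$,*

$$c\min\{\sqrt n,(n/\kappa^2)^{1/3}\}\ \le\ \inf_{\rm designs}\ \sup_{G\in\mathcal G(\kappa,0)}\mathrm{Reg}_n(G)\ \le\ L\min\{\sqrt n,(n/\kappa^2)^{1/3}\}.$$

*The lower bound already holds for mixtures of two known types of the form (3), with $\kappa$ replaced by $\max\{\kappa,\kappa_0n^{-1/4}\}$.*

In this family the difference in daily health between the two types governs how quickly the population can be learned. It begins to improve the rate once $n$ exceeds order $\kappa^{-4}$. This is the parameter for which the MS study of Negoescu et al. found no published estimate, and Theorem 3 gives a further reason to measure it.

## 5 Conclusions, Limitations, and Future Directions

When daily health separates responders from non-responders, the best discontinuation rule for an unknown population can be learned at a total cost of about $n^{1/3}$. Additional accuracy is bought more cheaply by slightly prolonging treatment for many patients than by a fixed-size trial. Several limitations remain.

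**Separation.** Theorem 1 tolerates violations of (1), but we do not show that its dependence on $\varphi$ is sharp. Theorem 2 requires exact separation and is sharp only for fixed $\kappa$.

**Treatment options.** We consider one drug, a known standard of care, and permanent discontinuation. With several stages, a policy that pauses and resumes treatment could exceed our benchmark. Several drugs and nonlinear dose-response remain open.

**Implementation.** Algorithm 1 may keep a very large set of rules, and the powers of $\log n$ grow with the number of stages and event classes. It uses $O(\log n)$ phases, but each phase needs the finished records of the previous one. An efficient design for overlapping patients would be an important step toward practice.

# Technical Appendix

We work on the canonical space of records. Given $\theta$ and the record up to a rule $\rho<T$, the remaining record is a fresh record of type $\theta$ started in $Z_\rho$, by the strong Markov property. By Galmarino's test, the residual time $\sigma$ of Section 3 is a rule for this fresh record, and it is jointly measurable in the two parts of the record.

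## A Proofs of the Lemmas

**Proof of Lemma 1.** *(i)* On $\mathcal F_\zeta$, the likelihood ratio $dP_\theta/dQ$ lies in $[c,C]$. This is because $\zeta\le1$, $|X_\zeta|\le1$, and at most one event has occurred. Hence

$$c\,s(\tau)\le E_\theta[\tau\wedge\zeta]\le Cs(\tau),$$

and the first inequality follows from $\zeta\le T_1$.

By the definition of $\zeta$,

$$\mathbf 1\{\tau\ge\zeta\}\le\tau\wedge\zeta+X_{\tau\wedge\zeta}^2+\sum_eN^e_{\tau\wedge\zeta}.$$

Optional stopping under $Q$ gives $Q(\tau\ge\zeta)\le Cs(\tau)$, and so $P_\theta(\tau\ge\zeta)\le Cs(\tau)$. The process ends at a rate bounded below, so its expected remaining duration is always at most $C$. Therefore

$$E_\theta\tau\le E_\theta[\tau\wedge\zeta]+CP_\theta(\tau\ge\zeta)\le Cs(\tau).$$

The same fact gives

$$E_\theta\tau^2=2\int_0^\infty E_\theta(\tau-t)^+\,dt\le C\int_0^\infty P_\theta(\tau>t)\,dt=CE_\theta\tau .$$

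Finally, $Y$ is the sum of a term with bounded drift and a martingale whose predictable variation grows at a bounded rate. Thus $|F_\theta(\tau)|\le CE_\theta\tau$ and $E_\theta Y_\tau^2\le C(E_\theta\tau^2+E_\theta\tau)\le CE_\theta\tau$.

*(ii)* Let $\Lambda\in[c,C]$ be the total event rate in the initial stage. Compensating the first event gives $1-q=\Lambda E_\theta[\tau\wedge T_1]$, which is comparable to $s(\tau)$ by (i).

Run number $j+1$ takes place with probability $q^j$ and starts afresh. This gives the formula for $F_\theta(\tau^{(k)})$ and the bound on $E_\theta\tau^{(k)}$. The last claim follows from $|F_\theta(\tau)|\le Cs(\tau)$ and $1-q^j\le j(1-q)$. □

**Proof of Lemma 2.** The first claim follows from the pathwise identity $Y_\tau+Y_{\tau'}=Y_{\tau\wedge\tau'}+Y_{\tau\vee\tau'}$. Since $J_G(\tau\vee\tau')=J_G(\rho)+E_GF_\theta(\sigma)$, it can be rewritten as

$$J_G(\rho)+\tfrac12E_GF_\theta(\sigma)=v(G)-\varepsilon/2. \tag{4}$$

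Let $\ell\in[0,1]$ be an $\mathcal F_\rho$-measurable variable, to be chosen below. Define a policy that treats until $\rho$. If $\rho<T$ and $z=Z_\rho$, it continues as follows.

- If $\ell=0$, it tosses a fair coin to decide between stopping and running $\sigma$.
- If $\ell>0$, it treats for a further time $\ell^2$, stopping at once if an event occurs. If none occurs, let $X'$ be the increment of $X$ over this interval. The policy runs $\sigma$ on the subsequent record if $\iota_z(X'-\mu_z^0\ell^2)>0$, and otherwise stops.

This policy is a mixture of two rules, so its value is at most $v(G)$.

Put $\bar\mu=\iota_z(\mu_z-\mu_z^0)$. Let $\Lambda$ be the total event rate in stage $z$, and let $\Phi$ be the standard normal distribution function. Given $\theta$ and $\mathcal F_\rho$, the expected gain after $\rho$ is at least

$$e^{-\Lambda\ell^2}\Phi(\ell\bar\mu)F_\theta(\sigma)-C\ell^2\ \ge\ \tfrac12F_\theta(\sigma)+\big(\Phi(\ell\bar\mu)-\tfrac12\big)F_\theta(\sigma)-C_2\ell^2. \tag{5}$$

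For a separated type, (1) and Lemma 1 give

$$\bar\mu F_\theta(\sigma)\ge\kappa E_\theta\sigma\ge c\kappa S .$$

Also $(\Phi(\ell\bar\mu)-\frac12)/\bar\mu\ge c\ell$, because $|\ell\bar\mu|\le C$. The middle term on the right of (5) is therefore at least $c_1\kappa\ell S$. For any other type it is at least $-C_1\ell S$.

Let $\Pi$ be the posterior probability, given $\mathcal F_\rho$, that the type violates (1). Define the event

$$\mathcal A=\Big\{\Pi\le \frac{c_1\kappa}{2(c_1+C_1)}\Big\}.$$

Since $E_G\Pi\le\varphi$, Markov's inequality gives $P_G(\mathcal A^c)\le C\varphi/\kappa$. On $\mathcal A$, the posterior mean of the middle term is at least $\frac12c_1\kappa\ell S$.

Choose $\ell=c_3\kappa S\mathbf 1_{\mathcal A}$ with $c_3=\min\{1,c_1/(4C_2)\}$. Taking expectations in (5) and using (4),

$$v(G)\ge v(G)-\varepsilon/2+\tfrac14c_1c_3\kappa^2E_G[S^2\mathbf 1_{\mathcal A}].$$

Hence $E_G[S^2\mathbf 1_{\mathcal A}]\le C\varepsilon/\kappa^2$, which is the claim for $\varphi=0$. In general, $S\le1$ gives

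$$E_GS\le(E_G[S^2\mathbf 1_{\mathcal A}])^{1/2}+P_G(\mathcal A^c)\le C(\sqrt\varepsilon+\varphi)/\kappa.\qquad\square$$

**Proof of Lemma 3.** Let $d=2|\mathcal Z|+|\mathcal E|$. For a complete record, let $U\in\mathbb R^d$ list the time spent in each stage, the total increment of $X$ in each stage, and the event counts. Since $T$ is finite under both $P_\theta$ and $Q$, the likelihood ratio of the complete record is $e^{\beta(\theta)\cdot U}$. The corresponding coordinates of $\beta(\theta)$ are

$$-\tfrac12\mu_z^2-\sum_{o(e)=z}(\lambda_e-1),\qquad \mu_z,\qquad \log\lambda_e .$$

The set $\beta(\Theta)$ is bounded.

Let $M=\|U\|_1+\sup_{t\le T}|Y_t|$. We have $P_\theta(T>t)\le e^{-ct}$. Combining this with Gaussian and Poisson tail bounds on $[0,t]$ gives $P_\theta(M>Ct)\le Ce^{-ct}$, uniformly in $\theta$. We can therefore choose $H\in[1,C\log n]$ and a positive integer $m\le C\log n$ such that

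$$\sup_\theta E_\theta[M\mathbf 1\{M>H\}]\le n^{-2},\qquad \frac{e^2\sup_\theta E_\theta M+5m^2}{(m+1)!}\le n^{-2}. \tag{6}$$

Cover $\beta(\Theta)$ by at most $CH^d$ disjoint cubes of side $1/H$. Consider the functions of $\theta$ that, on each cube, are polynomials of degree at most $m$ in $\beta(\theta)$. They form a space of dimension at most $C(\log n)^{2d}$.

When $\beta(\theta)$ lies in the cube with center $\beta_0$, set

$$f_\tau(\theta)=E_Q\Big[Y_\tau\mathbf 1\{M\le H\}\,e^{\beta_0\cdot U}\sum_{j=0}^m\frac{((\beta(\theta)-\beta_0)\cdot U)^j}{j!}\Big].$$

This function belongs to the space. On $\{M\le H\}$ we have $|(\beta(\theta)-\beta_0)\cdot U|\le1$, so the Taylor sum has relative error at most $e^2/(m+1)!$. Since $|Y_\tau|\le M$, (6) gives $|F_\theta(\tau)-f_\tau(\theta)|\le2n^{-2}\le1/n$. □

**Proof of Lemma 4.** Take $M$, $H$ and $m$ as in (6).

*Weights.* We claim that for every integer $k\ge1$ there are $\alpha_1,\dots,\alpha_k$ such that

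$$\sum_j|\alpha_j|\le\frac{4m^2}{k},\qquad \sum_j\alpha_jP(j)=P(1) \tag{7}$$

for all polynomials $P$ of degree at most $m$ with $P(0)=0$.

If $k<4m^2$, take $\alpha=(1,0,\dots,0)$. Otherwise, let $\|P\|$ denote the supremum norm on $[0,k]$. Markov's inequality for polynomials states that $\|P'\|\le(2m^2/k)\|P\|$, and this is at most $\|P\|/2$. Every point of $[0,k]$ is within distance one of an integer in $[0,k]$, so $\|P\|\le2\max_{1\le j\le k}|P(j)|$. It follows that

$$|P(1)|\le\|P'\|\le\frac{4m^2}{k}\max_{1\le j\le k}|P(j)|.$$

The Hahn–Banach theorem extends the functional $(P(j))_{j\le k}\mapsto P(1)$ to $(\mathbb R^k,\|\cdot\|_\infty)$ with the same bound. This gives (7).

*Construction.* By Lemma 1, $q=P_\theta(\sigma<T_1)$ satisfies $1-q\le C_3S$ for every $\theta$. Set

$$k=\max\big\{1,\ \min\{a,\lfloor1/(2C_3S)\rfloor\}\big\},$$

with $k=1$ if $S=0$. Then $k$ is $\mathcal F_\rho$-measurable, and

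$$S/k\le S/a+4C_3S^2. \tag{8}$$

Let $\pi$ treat until $\rho$ and then run $\sigma^{(k)}$. For $j\le k$, let $Y^{(j)}$ be the gain collected after $\rho$ by $\sigma^{(j)}$. These gains are all observed, because $\sigma^{(j)}\le\sigma^{(k)}$.

The sign $\chi$ of $\tau-\tau'$ is $\mathcal F_\rho$-measurable, and $Y_\tau-Y_{\tau'}=\chi Y^{(1)}$. Put

$$\Delta_0=\chi\sum_{j\le k}\alpha_jY^{(j)},$$

and let $\Delta$ be $\Delta_0$ clipped to $[-8m^2H,8m^2H]$. Since $|\Delta_0|\le8m^2M$, clipping changes the mean by at most $8m^2n^{-2}\le C/n$. It does not increase the second moment.

*(i)* Condition on $\theta$ and $\mathcal F_\rho$. If $k=1$, then $\Delta_0=Y_\tau-Y_{\tau'}$. If $k\ge2$, then $0<1-q\le1/(2k)$, so $0<-\log q\le1/k$. By Lemma 1, the mean of $Y^{(j)}$ is $\psi(j)$, where

$$\psi(t)=\frac{F_\theta(\sigma)}{1-q}\,(1-q^t),\qquad \frac{|F_\theta(\sigma)|}{1-q}\le C .$$

On $[0,k]$, the function $\psi$ is within $C/(m+1)!$ of its Taylor polynomial of degree $m$ at zero, and that polynomial vanishes at zero. By (7) and (6),

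$$\Big|\sum_j\alpha_j\psi(j)-\psi(1)\Big|\le \frac{C(4m^2+1)}{(m+1)!}\le Cn^{-2}.$$

Taking expectations proves (i).

*(ii)* By Lemma 1, each $Y^{(j)}$ has conditional second moment at most $CkS$. By (7) and Minkowski's inequality, $\Delta_0$ has conditional second moment at most $Cm^4S/k$. Now apply (8).

*(iii)* Let $\bar F=E_G[F_\theta(\sigma)\mid\mathcal F_\rho]$, with negative part $\bar F^-$. Consider the rule that treats until $\rho$ and then runs $\sigma$ only if $\bar F\ge0$. Its value is $J_G(\tau\vee\tau')+E_G\bar F^-$, so $E_G\bar F^-\le R_G(\tau\vee\tau')$. By (2) and $k\le a$,

$$J_G(\pi)-J_G(\rho)\ge E_G[k\bar F]-Ca(a-1)E_GS^2\ge-aR_G(\tau\vee\tau')-Ca(a-1)E_GS^2 .$$

The first claim of Lemma 2 completes the proof. □

## B Proofs of the Upper Bounds

**A common recursion.** We use the following consequence of Theorems 4 and 10 of Maurer & Pontil (2009). For $N\ge2$ independent copies of a variable $\Delta\in[-b,b]$, with probability at least $1-n^{-2}$ both of these inequalities hold:

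$$|\bar\Delta-E\Delta|\le C\Big(\sqrt{\frac{\hat V\log n}{N}}+\frac{b\log n}{N}\Big),\qquad \sqrt{\hat V}\le\sqrt{E\Delta^2}+Cb\sqrt{\frac{\log n}{N}} .$$

Apply this to each group of patients in each completed phase, conditionally on the earlier phases. There are at most $n$ groups, so all the inequalities hold together with probability at least $1-1/n$. Since $R_G\le C$, the complementary event contributes at most $C$ to $\mathrm{Reg}_n$ and $C/n$ to $\mathrm{Loss}_n$. We work on the good event from now on.

A completed phase has $2^j\le n$. By Lemma 3, Lemma 4(i) and $|y_i|\le1$, a sufficiently large $C_0$ ensures

$$\Big|\sum_iy_i(\tau,\tau')\bar\Delta_i-\big(J_G(\tau)-J_G(\tau')\big)\Big|\le\omega_j\qquad\text{for all }\tau,\tau'\in\mathcal T_j .$$

A best rule in $\mathcal T_1$ has $R_G\le3/n$. It is never deleted, and every survivor of phase $j$ has value within $2\omega_j$ of it.

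Let $\varepsilon_j=\max_{\tau\in\mathcal T_j}R_G(\tau)$, and let $S_i$ be the disagreement of pair $i$ in phase $j$. By Lemma 4(ii) and the bound on $\hat V$,

$$\varepsilon_{j+1}\le\frac3n+2\omega_j\le L\Big(2^{-j/2}\max_i\big(E_G[S_i/a+S_i^2]\big)^{1/2}+2^{-j}\Big). \tag{9}$$

We will use the following fact, which is immediate by induction. If $\varepsilon_1\le4b_1$, and if $\varepsilon_{j+1}\le\varepsilon_j/4+b_j$ and $b_{j+1}\ge b_j/2$ for all $j$, then

$$\varepsilon_j\le4b_j\quad\text{for all }j. \tag{10}$$

Finally, the last phase $j^*$ that is started satisfies $n/(2K)\le2^{j^*}\le2n$.

**Proof of Theorem 1(i).** Take $a=1$. By Lemma 4(iii), the regret in phase $j$ is at most $2K2^j\varepsilon_j$. Since $S_i\le1$, (9) gives $\varepsilon_j\le L2^{-j/2}$. Summing over $j\le j^*$ gives the bound $L\sqrt n$.

For the other bound, use $S_i^2\le S_i$ and Lemma 2 in (9), and then Young's inequality:

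$$\begin{aligned}\varepsilon_{j+1}&\le L\Big(\frac{\varepsilon_j^{1/4}+\varphi^{1/2}}{(\kappa2^j)^{1/2}}+2^{-j}\Big)\\ &\le\frac{\varepsilon_j}4+L\Big((\kappa2^j)^{-2/3}+\varphi^{1/2}(\kappa2^j)^{-1/2}\Big).\end{aligned}$$

Since $\varepsilon_1\le C$, we may apply (10) after enlarging $L$. Multiplying the resulting bound on $\varepsilon_j$ by $2K2^j$ and summing gives $L\big((n/\kappa^2)^{1/3}+\sqrt{n\varphi/\kappa}\big)$. □

**Proof of Theorem 2(i).** Lemma 2 gives $E_GS_i^2\le C_\kappa\varepsilon_j$ and $E_GS_i\le C_\kappa\sqrt{\varepsilon_j}$. By (9) and Young's inequality,

$$\begin{aligned}\varepsilon_{j+1}&\le L_\kappa\Big(\varepsilon_j^{1/4}(a2^j)^{-1/2}+\varepsilon_j^{1/2}2^{-j/2}+2^{-j}\Big)\\ &\le\frac{\varepsilon_j}4+L_\kappa\big((a2^j)^{-2/3}+2^{-j}\big).\end{aligned}$$

Thus (10) yields $\varepsilon_j\le L_\kappa((a2^j)^{-2/3}+2^{-j})$. Taking $j=j^*$,

$$\mathrm{Loss}_n(G)\le L_\kappa\big((an)^{-2/3}+n^{-1}\big)\le L_\kappa(nB)^{-1/2}.$$

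By Lemma 4(iii), each patient in phase $j$ has regret at most $C_\kappa a^2\varepsilon_j$. Summing over phases,

$$\mathrm{Reg}_n(G)\le L_\kappa\big(a^{4/3}n^{1/3}+a^2\big).$$

Since $n^{1/3}\le B\le n$, we have $a\le2B^{3/4}n^{-1/4}$, and both terms in the parentheses are at most $4B$. □

## C Proofs of the Lower Bounds

Fix a separated pair. By (1) and Lemma 1, both $J_{G_+}(\tau)$ and $-J_{G_-}(\tau)$ lie between $c_\kappa s(\tau)$ and $Cs(\tau)$. Define the break-even odds

$$x^*=\inf_{\tau:\,s(\tau)>0}\frac{-J_{G_-}(\tau)}{J_{G_+}(\tau)}\in[c_\kappa,C_\kappa].$$

Let $G^\delta$ be the mixture in which the odds of being a responder are $x^*(1+\delta)$. Let $P^\delta_\tau$ be the law of its record up to $\tau$.

**Lemma 5.** *With $h=1$ and constants depending on $\kappa$, the following hold for all rules $\tau$ and all $0<\delta\le h$:*

$$R_{G^0}(\tau)\ge c\,h\,s(\tau)^2, \tag{11a}$$

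$$R_{G^\delta}(\tau)\ge c\,\delta^2/h-C\delta\,s(\tau), \tag{11b}$$

$$\mathrm{KL}(P^0_\tau\,\|\,P^\delta_\tau)\le C\delta^2s(\tau). \tag{11c}$$

*Under Assumption 1 there is $\kappa_0\in(0,1]$ such that, for the types (3) with $\kappa\le\kappa_0$, the same inequalities hold with $h=\kappa^2$ and constants independent of $\kappa$.*

**Proof.** *General pairs.* By the definition of $x^*$ we have $v(G^0)=0$, so never treating is optimal for $G^0$. Lemma 2 with $\tau'=0$ gives $R_{G^0}(\tau)\ge c\kappa^2s(\tau)^2$. This proves (11a) in both cases.

Since $x^*J_{G_+}(\tau)+J_{G_-}(\tau)\le0$, every rule satisfies

$$J_{G^\delta}(\tau)\le\delta J_{G_+}(\tau)\le C\delta s(\tau).$$

For (11b) it therefore suffices to show that $v(G^\delta)\ge c\delta^2/h$.

Choose a rule $\tau$ with $s=s(\tau)>0$ and $-J_{G_-}(\tau)\le x^*(1+\delta/2)J_{G_+}(\tau)$. Then $J_{G^\delta}(\tau)\ge c_4\delta s$, with $c_4$ depending on $\kappa$. By (2),

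$$J_{G^\delta}(\tau^{(k)})\ge ks\,\big(c_4\delta-C_4(k-1)s\big).$$

For $k=\lceil c_4\delta/(2C_4s)\rceil$, the right side is at least $c_4^2\delta^2/(4C_4)$. This proves (11b) with $h=1$.

For (11c), let $P_\pm$ be the laws of the stopped record under $G_\pm$. The mixing weights of $G^0$ and $G^\delta$ differ by at most $\delta$ and are bounded away from zero and one. Bounding relative entropy by the $\chi^2$ divergence gives

$$\mathrm{KL}(P^0_\tau\|P^\delta_\tau)\le C\delta^2\int\frac{(dP_+-dP_-)^2}{dP_++dP_-}\le2C\delta^2\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le2C\delta^2\,\mathrm{KL}(P_+\|P_-).$$

Between any two types $\theta,\theta'$, relative entropy accrues in stage $z$ at the bounded rate

$$\tfrac12(\mu_z-\mu_z')^2+\sum_{o(e)=z}\Big(\lambda_e\log\frac{\lambda_e}{\lambda_e'}-\lambda_e+\lambda_e'\Big).$$

By joint convexity and Lemma 1, $\mathrm{KL}(P_+\|P_-)\le C\sup_\theta E_\theta\tau\le Cs(\tau)$. This proves (11c), with a constant that depends on $\kappa$ only through the bounds on $x^*$.

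*The types (3).* It remains to show that $x^*\in[c,1]$ and that $v(G^\delta)\ge c\delta^2/\kappa^2$ for $\delta\le\kappa^2$. This is a classical abandonment problem (Dixit & Pindyck 1994), and we verify its solution directly.

Let $r_\pm=r+\eta^\circ\mp\gamma$. Start from prior odds $x$. Under $P_{\theta_-}$, the posterior odds follow

$$dx_t=2\gamma x_t\,dt+\xi x_t\,dW_t$$

until $T$, which arrives independently at rate $r_-$. A change of measure shows that the value of a rule is

$$\frac{\bar g}{1+x}\,E_{\theta_-}\int_0^\tau(x_t-1)\,dt .$$

Let $\nu$ be the positive root of $\frac12\xi^2\nu(\nu+1)=2\gamma\nu+r_-$. Define

$$\hat x=\frac{\nu r_+}{(1+\nu)r_-}<1,\qquad u(x)=\frac{\nu y+y^{-\nu}-1-\nu}{(1+\nu)r_-}\quad\text{for }y=x/\hat x\ge1,$$

and set $u(x)=0$ for $x<\hat x$. The function $u$ is nonnegative, $C^1$ and piecewise $C^2$, with bounded derivative. Direct substitution gives

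$$\tfrac12\xi^2x^2u''+2\gamma xu'-r_-u+x-1=\begin{cases}0,&x>\hat x,\\ x-1<0,&x<\hat x.\end{cases}$$

Itô's formula yields $E_{\theta_-}\int_0^\tau(x_t-1)\,dt\le u(x)$ for every rule. Equality holds for the rule that stops when $x_t\le\hat x$, since $E_{\theta_-}[x_t\mathbf 1\{t<T\}]=xe^{-r_+t}\to0$. The optimal value is therefore $\bar g\,u(x)/(1+x)$, and $x^*=\hat x$.

For sufficiently small $\kappa_0$, the types lie in $\Theta$ and the equation for $\nu$ gives

$$1\le 2\gamma/\xi^2\le\nu\le2(2\gamma+r_-)/\xi^2 .$$

Thus $c\kappa^{-2}\le\nu\le C\kappa^{-2}$ and $x^*\in[r_+/(2r_-),1]$. For $1\le y\le1+\kappa^2$,

$$\frac{d^2u}{dy^2}=\frac{\nu y^{-\nu-2}}{r_-}\ge \frac{c}{\kappa^{2}}.$$

Both $u$ and its derivative vanish at $y=1$, and $\bar g\ge\gamma(A_0-V)$. Hence $v(G^\delta)\ge c\delta^2/\kappa^2$. □

**A testing inequality.** Assume (11) and fix a design. Let $I$ be the relative entropy of the law of all its data under $G^0$ with respect to the law under $G^\delta$. The chain rule, (11c), the Cauchy–Schwarz inequality and (11a) give

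$$I\le C\delta^2\sum_{i=1}^nE_{G^0}s(\tau_i)\le C\delta^2\sqrt{n\,\mathrm{Reg}_n(G^0)/h}. \tag{12}$$

Let $\hat s=n^{-1}\sum_is(\tau_i)$, and take $c_5>0$ small. On the event $\{\hat s>c_5\delta/h\}$, (11a) and Jensen's inequality give $n^{-1}\sum_iR_{G^0}(\tau_i)\ge c\delta^2/h$. On its complement, (11b) gives $n^{-1}\sum_iR_{G^\delta}(\tau_i)\ge c\delta^2/h$.

The Bretagnolle–Huber inequality states that $P(\mathcal A)+P'(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for any two laws $P,P'$ and any event $\mathcal A$ (Lattimore & Szepesvári 2020, Theorem 14.2). Since $R_G\ge0$, it yields

$$\mathrm{Reg}_n(G^0)+\mathrm{Reg}_n(G^\delta)\ge c\,\frac{n\delta^2}{h}\,e^{-I}. \tag{13}$$

The same argument with $\hat s=s(\hat\tau)$ yields

$$\mathrm{Loss}_n(G^0)+\mathrm{Loss}_n(G^\delta)\ge c\,\frac{\delta^2}{h}\,e^{-I}. \tag{14}$$

In (14), $I$ may be computed for any part of the data that determines $\hat\tau$.

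**Proof of Theorem 1(ii).** Take $h=1$ and $\delta=n^{-1/3}$. If $\mathrm{Reg}_n(G^0)\ge n^{1/3}$, there is nothing to prove. Otherwise (12) gives $I\le C_\kappa$, and (13) gives the claim. □

**Proof of Theorem 2(ii) and (iii).** For (ii), take $h=1$ and $\delta=(nB)^{-1/4}$. Then $I\le C_\kappa$ by (12), and (14) gives the claim.

For (iii), let $n_0$ be the size of the trial. Since $s(T)=E_Q\zeta\ge c$, (11a) gives $B\ge c_\kappa n_0$.

Take $\delta=(n_0+1)^{-1/2}$. By (11c), the relative entropy of the trial records is at most $C_\kappa$. Hence (14) and $B\ge1$ give

$$\sup_p\mathrm{Loss}_n(G_p)\ge \frac{c_\kappa}{n_0+1}\ge \frac{c_\kappa}{B}.$$

Each of the remaining $n-n_0$ patients incurs this loss, so

$$B\ge c_\kappa\max\Big\{n_0,\frac{n-n_0}{n_0+1}\Big\}\ge c_\kappa\sqrt n.\qquad\square$$

**Proof of Theorem 3.** The upper bound is Theorem 1(i). For the lower bound, suppose first that $\kappa\ge\kappa_0n^{-1/4}$. Use the types (3) with

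$$h=\kappa^2,\qquad \delta=\kappa_0^{4/3}(\kappa^2/n)^{1/3}\le h .$$

Then $n\delta^2/h=\kappa_0^{8/3}(n/\kappa^2)^{1/3}$. If $\mathrm{Reg}_n(G^0)\ge n\delta^2/h$, we are done. Otherwise (12) gives $I\le Cn\delta^3/h\le C$, and (13) gives the claim.

If $\kappa<\kappa_0n^{-1/4}$, apply the first case with $\kappa'=\kappa_0n^{-1/4}$. The resulting types are also $\kappa$-separated, and $(n/\kappa'^2)^{1/3}\ge\sqrt n$. □
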